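# On the Minimal Resampling Size for Rank-Based Robust Optimization: Sizes One and Two Suffice Under Regular Light-Tailed Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rank-based selection can keep an evolutionary algorithm away from the maximizer of the expected fitness, however large its population. The usual remedy is to rank averages of κ evaluations. The minimal κ is determined for noise with a continuous distribution function, interval support, and an asymptotically nondecreasing hazard rate in each unbounded tail. No single κ suffices: every comparison-based algorithm retains a worst-case error of order at least 1/κ. The sizes one and two, used together, do suffice. The ranks of single evaluations among independent two-sample means determine the fitness scale up to an affine map, and a monotone iteration recovers it. With suitable problem-dependent parameter schedules, an evolution strategy using this scale converges with high probability to a maximizer of a smooth expected fitness when started in its basin. This covers the function with noise-induced multimodality analyzed by Beyer and Sendhoff. For bounded noise with a density bounded above and below and a nondegenerate maximizer, the fitness loss after $T$ evaluations is $O(T^{-1/2}\ln^3T)$.**

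***Index Terms*—Comparison-based algorithms, evolution strategies (ESs), identifiability, resampling, robust optimization.**

## I. Introduction

In robust design, the quality $\tilde f(\mathbf y)$ of a design $\mathbf y$ is a random variable, and a common goal is to find the robust maximizer

$$\hat{\mathbf y}=\arg\max_{\mathbf y}m(\mathbf y),\qquad m(\mathbf y):=\mathrm E[\tilde f(\mathbf y)].\tag{1}$$

ESs, differential evolution, particle swarm optimization, and genetic algorithms with tournament selection use only the order of the observed fitness values. An expectation, however, also depends on their spacing.

Beyer and Sendhoff [1], [2] exhibited this conflict on a function with noise-induced multimodality,

$$f_2(\mathbf y)=-\frac{(y_{N-1}+\xi)^2+\sum_{i=1}^{N-2}y_i^2}{y_N^2+b_0}-y_N^2,\qquad \xi\sim\mathcal N(0,\varepsilon_0^2),\tag{2}$$

where $b_0,\varepsilon_0>0$. According to their asymptotic analysis [1], for $\varepsilon_0>b_0$ the $(\mu/\mu_I,\lambda)$-ES misses $\hat{\mathbf y}$ even with an infinite population, unless the truncation ratio $\vartheta=\mu/\lambda$ has one particular value. If averages $\langle f\rangle_\kappa(\mathbf y)$ of $\kappa$ evaluations are ranked instead, the leading error term is proportional to $\Phi^{-1}(\vartheta)/\sqrt\kappa$. They asked for the minimal viable $\kappa$, for a run-time indicator of the failure, and for the behavior of other search algorithms.

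Other work describes what ranks optimize in place of (1). Information-geometric optimization with truncation selection improves a quantile [3]. Averaged signs order the medians under an additivity assumption [4]. Centered ranks follow a win rate, which can favor the smaller mean [5]. For comparisons of batch averages, the guarantee in [6] contains a residual term, which is reduced by enlarging the batch. None of these results reaches (1) under general skewed noise with a bounded sample size.

This paper shows that the obstacle is the use of only *one* sample size. For the noise class defined in Section II-A, no fixed $\kappa$ works, whatever the comparison-based algorithm (Section II-B). Once single evaluations may be ranked against means of two evaluations, the fitness scale itself can be recovered, and an ES can converge to $\hat{\mathbf y}$ from its basin (Section III). In this sense the minimal viable resampling size is two.

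Constructing a scale from midpoints is a classical idea [7], [8]. There, one knows which two objects a midpoint belongs to. Here, the two values behind a mean are never observed, not even through their ranks, so only an identity between distributions is available. Its analysis starts from the maximum principle used for converses of the mean value theorem [9] and from the barrier method of potential theory.

## II. Resampling With One Sample Size

### A. General Considerations

Let $\mathcal Y\subset\mathbb R^N$ be compact and convex, and let $K$ be a set of positive integers. A *$K$-strategy* repeatedly chooses $\mathbf y\in\mathcal Y$ and $k\in K$. An average $\langle f\rangle_k(\mathbf y)$ of $k$ fresh independent evaluations is drawn, and the strategy learns only how it compares with the averages drawn earlier. Randomization, memory, and computation are unrestricted. A comparison-based algorithm with resampling size $\kappa$ is a $\{\kappa\}$-strategy.

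Let $F_{\mathbf y}$ be the cumulative distribution function (cdf) of $\tilde f(\mathbf y)$. A problem is *admissible* if the following conditions hold.

**(A1)** Each $F_{\mathbf y}$ is continuous, and its support is an interval with endpoints $a_{\mathbf y}<b_{\mathbf y}$. For every $x$, $F_{\mathbf y}(x)$ is continuous in $\mathbf y$. Each endpoint is either infinite for all $\mathbf y$, or finite and Lipschitz in $\mathbf y$.

**(A2)** If $b_{\mathbf y}=\infty$, the hazard rate $r_{\mathbf y}=F_{\mathbf y}'/(1-F_{\mathbf y})$ exists, is continuous, and is at least $c_0>0$ beyond some $x_0$. For every $\varepsilon>0$ there is an $x_\varepsilon$ with

$$r_{\mathbf y}(x')\ge(1-\varepsilon)\,r_{\mathbf y}(x)\qquad\text{for }x'\ge x\ge x_\varepsilon.\tag{3}$$

The numbers $c_0,x_0,x_\varepsilon$ do not depend on $\mathbf y$. If $a_{\mathbf y}=-\infty$, the same holds for $-\tilde f$.

**(A3)** The expected fitness $m$ has a Lipschitz gradient.

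A single distribution satisfies (A1) and (A2) if it has a log-concave density, or if it has a continuous cdf and its support is a bounded interval. Condition (A2) also holds when the hazard rates converge uniformly to limits bounded away from zero, as for gamma or $\chi^2$ noise. The shape of the noise is unknown to the strategy and may vary with $\mathbf y$.

Write $G_{\mathbf y}$ for the cdf of $\langle f\rangle_2(\mathbf y)$. The index $\mathbf y$ is dropped where possible. For $0<\tau<1/4$ put

$$\alpha=G^{-1}(\tau),\quad q_1=G^{-1}(\tfrac14),\quad q_3=G^{-1}(\tfrac34),\quad\beta=G^{-1}(1-\tau),$$

and let $\Pi$ be the projection of $\mathbb R$ onto $[\alpha,\beta]$.

Compactness of $\mathcal Y$ has several consequences that are used throughout. By Pólya's theorem, $F_{\mathbf y}$ and $G_{\mathbf y}$ are continuous in $\mathbf y$ in the supremum norm. Hence the $F_{\mathbf y}$ have a common modulus of continuity $\omega$. Their tails decay uniformly exponentially by (A2). Since $G_{\mathbf y}$ increases strictly on $(a_{\mathbf y},b_{\mathbf y})$, its quantiles are jointly continuous in $\mathbf y$ and in the level. Thus $q_1$ and $q_3$ are bounded, and $q_3-q_1$ is bounded away from zero. By Dini's theorem, $\alpha\to a$ and $\beta\to b$ uniformly in $\mathbf y$ as $\tau\to0$.

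The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, but not on $\mathbf y$ or on the strategy parameters.

### B. The Unavoidable Error

The following theorem is proved in Appendix A.

*Theorem 1 (No Single Sample Size Suffices):* Let $\kappa\ge1$, and let $\mathcal Y$ be the ball of radius 3 about the origin.

1. There are two admissible problems such that the output $\mathbf Y$ of any $\{\kappa\}$-strategy, after any number of evaluations, satisfies $\mathrm E\|\mathbf Y-\hat{\mathbf y}\|\ge1/(2\kappa)$ on at least one of them.
2. There are two admissible problems for which the same holds with the conclusion $\mathrm E[m(\hat{\mathbf y})-m(\mathbf Y)]\ge1/(48\kappa)$.
3. These problems satisfy $\mathrm E|\tilde f-m|^3\le A\operatorname{Var}\tilde f$ on $\mathcal Y$ with an absolute constant $A$. On admissible problems satisfying this inequality, a $\{\kappa\}$-strategy attains an expected loss of at most $3A/\kappa+o(1)$ as its budget grows.

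The worst-case fitness loss with one sample size is therefore of exact order $1/\kappa$. The two problems in each pair produce identically distributed rankings. Consequently, no statistic of these rankings can always tell whether a steady state is the robust maximizer.

## III. Resampling With Two Sample Sizes

### A. Motivation

Suppose that numbers $u(x)$ are assigned to the unobserved fitness values $x$, in the correct order. Let $X_1,X_2$ be independent evaluations of one design. If $u$ is affine, then

$$u\Big(\frac{X_1+X_2}2\Big)\quad\text{and}\quad\frac{u(X_1)+u(X_2)}2\quad\text{have the same distribution.}\tag{4}$$

This requirement can be checked from ranks. Its left side needs a sample of pair means, and its right side needs a separate sample of single evaluations. The plan is to solve (4) for $u$ and to show that the solution is necessarily almost affine.

### B. Calibration of the Weights

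At a design $\mathbf y$, draw single evaluations $X^{(1)},\dots,X^{(\lambda)}$ and, independently, pair means $S^{(1)},\dots,S^{(\lambda)}$. Let $R(x)=\#\{j:S^{(j)}\le x\}$ and $R_i=R(X^{(i)})$. For $\mathbf v=(v_0,\dots,v_\lambda)\in[0,1]^{\lambda+1}$ define

$$\Psi(\mathbf v)_k=\begin{cases}0,&k\le\tau\lambda,\\ 1,&k\ge(1-\tau)\lambda,\\ \text{the $(k\lambda)$th smallest of the $\lambda^2$ numbers }\tfrac12(v_{R_i}+v_{R_j}),&\text{otherwise.}\end{cases}\tag{5}$$

The map $\Psi$ is continuous and order preserving, and $\Psi(\mathbf v)_k$ is nondecreasing in $k$. Its iterates starting from $\mathbf 0$ therefore increase to a fixed point. Given a fixed point $\mathbf v$, put

$$V(x)=v_{R(x)},\qquad w(x)=\frac{V(x)-v_{\lceil\lambda/4\rceil}}{v_{\lceil3\lambda/4\rceil}-v_{\lceil\lambda/4\rceil}},\tag{6}$$

with $w=0$ if the denominator vanishes. The weight $w(x)$ of a new fitness value $x$ is computed from comparisons alone. The central result is that this weight reproduces the standardized value of $x$. The proof is given in Appendix B.

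*Theorem 2 (Recovery of the Fitness Scale From Ranks):* Assume (A1) and (A2). For every $\varepsilon>0$ there is a $\tau_0>0$, and for every $\tau\le\tau_0$ there is an $\eta>0$, with the following property. For all $\mathbf y$ and $\lambda$, with probability at least $1-4e^{-2\lambda\eta^2}$, every fixed point of (5) satisfies

$$\Big|w(x)-\frac{\Pi(x)-q_1}{q_3-q_1}\Big|\le\varepsilon\,(1+|\Pi(x)|)\qquad\text{for all }x\in\mathbb R.\tag{7}$$

*Corollary (Characterization of a Distribution):* Among distributions satisfying (A1) and (A2), the curve $G\circ F^{-1}$ determines $F$ up to location and scale.

*Proof:* Let $F$ and $F^*$ have the same curve. The map $t=(F^*)^{-1}\circ F$ is strictly increasing on $(a,b)$ and satisfies $F^*\circ t=F$ and $G^*\circ t=G$. It turns a calibration sample for $F$ into one for $F^*$ without changing any rank, so $w^*(t(x))=w(x)$. For large $\lambda$, (7) holds for both samples with positive probability. Letting $\varepsilon,\tau\to0$ gives $(t(x)-q_1^*)/(q_3^*-q_1^*)=(x-q_1)/(q_3-q_1)$. ∎

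For bounded noise with a regular density, the calibration error is within a logarithmic factor of the sampling error of a mean (see Appendix C for the proof).

*Theorem 3 (Calibration Error for Bounded Noise):* Assume (A1) with finite endpoints, and let each $F_{\mathbf y}$ have a density lying between two fixed positive constants on its support. Take $\tau=(\ln\lambda)^2/\lambda$. For all large $\lambda$ and all $\mathbf y$, with probability at least $1-\lambda^{-2}$, every fixed point satisfies (7) with $\varepsilon=C(\ln\lambda)^2/\sqrt\lambda$.

### C. Progress of the Calibrated ES

Fig. 1 uses the weights (6) in a weighted recombination ES [10]. With fitness values in place of $w_l$, line 7 would be the gradient estimator of [11]. The algorithm is a $\{1,2\}$-strategy. Each offspring is evaluated once, and a generation costs $4\lambda$ evaluations.

```
1  Draw λ single evaluations and λ pair means of the parent y
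2  From their ranks, compute a fixed point of (5)
3  For l := 1 To λ
4      z_l := uniformly distributed unit vector
5      w_l := w(f(y + σ z_l))     (from the rank among the pair means)
6  End For
7  Δ := N/(σλ) · Σ_l w_l z_l
8  y := y + γ Δ
```

Fig. 1. One generation of the calibrated ES, with mutation strength $\sigma\le1$ and learning rate $\gamma$.

*Lemma 1 (One-Generation Progress):* Let the problem be admissible and let $\delta>0$. Take $\tau$ sufficiently small given $\sigma$, and $\lambda$ sufficiently large given $\sigma,\tau,\delta$. For every parent whose $\sigma$-ball lies in $\mathcal Y$, with probability at least $1-\delta$,

$$\Big\|\boldsymbol\Delta-\frac{\nabla m(\mathbf y)}{q_3-q_1}\Big\|\le C\big(\sigma+\omega(C\sigma)\big).\tag{8}$$

In the setting of Theorem 3, with $\sigma=\lambda^{-1/4}\ln\lambda$ and $\lambda$ large, this holds with right side $C\sigma$ and $\delta=2\lambda^{-2}$.

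*Proof:* Condition on a calibration satisfying (7) with $\varepsilon\le C\sigma^2$. Let $\|\mathbf y'-\mathbf y\|\le\sigma$, and consider the clipping error $\mathrm E|\tilde f(\mathbf y')-\Pi(\tilde f(\mathbf y'))|$.

For small $\tau$, an unbounded tail contributes at most $\sigma^2$. If the lower endpoint is finite, choose $\tau$ so that $\alpha-a_{\mathbf y}\le\sigma$. Then $\alpha-a_{\mathbf y'}\le C\sigma$, and this side contributes at most $C\sigma\,\omega(C\sigma)$. A finite upper endpoint is treated alike. Since $|\Pi(x)|\le|x|+C$, (7) gives

$$\mathrm E\,w(\tilde f(\mathbf y'))=\frac{m(\mathbf y')-q_1}{q_3-q_1}+O\big(\sigma^2+\sigma\,\omega(C\sigma)\big).$$

Now use (A3), $\mathrm E\mathbf z=\mathbf0$, and $\mathrm E\mathbf z\mathbf z^{\mathsf T}=\mathbf I/N$. This proves (8) for the conditional mean of $\boldsymbol\Delta$.

By (7), $|w|\le W:=C(1+|\alpha|+|\beta|)$. Hoeffding's inequality bounds the probability that $\boldsymbol\Delta$ deviates from its conditional mean by more than $\sigma$ by $2N\exp(-c\lambda\sigma^4/W^2)$. Together with Theorem 2, this proves the first claim.

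In the setting of Theorem 3, $W$ is bounded, $\omega(s)\le Cs$, and $\lambda\sigma^4=(\ln\lambda)^4$. Moreover, $\alpha-a$ and $b-\beta$ are $O(\sqrt\tau)=o(\sigma)$. The second claim follows. ∎

### D. Steady State Behavior

A *basin* of $\hat{\mathbf y}$ is a connected component $U$ of a set $\{m\ge m_0\}$, with $m_0<m(\hat{\mathbf y})$, that lies in the interior of $\mathcal Y$ and has $\hat{\mathbf y}$ as its only stationary point. Then $\hat{\mathbf y}$ is the unique maximizer of $m$ on $U$. Write $\Gamma(\mathbf y)=m(\hat{\mathbf y})-m(\mathbf y)$.

*Theorem 4 (Convergence to the Robust Maximizer):* Let the problem be admissible, let the ES of Fig. 1 start in a basin $U$ of $\hat{\mathbf y}$, and let $\gamma>0$ be sufficiently small.

1. Let $\delta>0$, and let $\sigma_g\to0$ with $\sup_g\sigma_g$ sufficiently small. In generation $g$, take $\tau_g$ sufficiently small given $\sigma_g$, and $\lambda_g$ sufficiently large given $\sigma_g,\tau_g,g,\delta$. Then $\mathbf y^{(g)}\to\hat{\mathbf y}$ with probability at least $1-\delta$.
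2. Suppose that the assumptions of Theorem 3 hold and that $\|\nabla m\|^2\ge c\,\Gamma$ on $U$, as is the case if $m$ is $C^2$ with nonsingular Hessian at $\hat{\mathbf y}$. Run $\lceil(\ln\lambda)^2\rceil$ generations with $\tau=(\ln\lambda)^2/\lambda$ and $\sigma=\lambda^{-1/4}\ln\lambda$, using $T$ evaluations in total. For large $\lambda$, the final parent satisfies $\Gamma=O(T^{-1/2}\ln^3T)$ with probability at least $1-1/\lambda$.

*Proof:* For part 1, apply Lemma 1 in generation $g\ge1$ with failure probability $2^{-g}\delta$. As long as no failure occurs, the step is $\gamma_g(\nabla m+\mathbf e_g)$, where $c\gamma\le\gamma_g\le C\gamma$ and the errors $\mathbf e_g$ are uniformly small and tend to zero. For small $\gamma$, a step from $U$ stays in $\mathcal Y$, and (A3) gives, for $0\le t\le1$,

$$\Gamma\big(\mathbf y+t\gamma_g(\nabla m+\mathbf e_g)\big)\le\Gamma(\mathbf y)-\frac{t\gamma_g}2\big(\|\nabla m\|^2-\|\mathbf e_g\|^2\big).\tag{9}$$

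For each $s>0$, $\|\nabla m\|$ is bounded away from zero on $U\cap\{\Gamma\ge s\}$. First take $s=(m(\hat{\mathbf y})-m_0)/2$. If $\Gamma(\mathbf y)\ge s$, then $\Gamma$ does not exceed $\Gamma(\mathbf y)$ along the step. Otherwise it increases by less than $s$. In both cases the whole step lies in $U$.

Now take any $s>0$. For large $g$, $\Gamma$ falls by a fixed amount whenever $\Gamma\ge s$, and it never rises by more than $o(1)$. Hence $\limsup_g\Gamma(\mathbf y^{(g)})\le s$, which proves part 1.

For part 2, the parent stays in $U$ by the same argument, and (9) yields $\Gamma(\mathbf y^{(g+1)})\le(1-c\gamma)\Gamma(\mathbf y^{(g)})+C\gamma\sigma^2$. The final loss is therefore $O(\sigma^2)=O((\ln\lambda)^2/\sqrt\lambda)$. The total failure probability is at most $2\lambda^{-2}\lceil(\ln\lambda)^2\rceil$, and $T=4\lambda\lceil(\ln\lambda)^2\rceil$. ∎

The requirements in part 1 can be met simultaneously for finitely many problems. In particular, one $\{1,2\}$-strategy solves both problems of either pair in Theorem 1. The exponent $1/2$ in part 2 equals the minimax exponent for strongly concave functions with Lipschitz gradient when noisy *values* are observed [12], although that result concerns a different noise class.

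Theorem 4 applies to $f_2$, with $\mathcal Y$ a sufficiently large ball. Its support is a half-line with a smooth endpoint. The density of $(y_{N-1}+\xi)^2$ is proportional to

$$x^{-1/2}e^{-x/(2\varepsilon_0^2)}\cosh\big(y_{N-1}\sqrt x/\varepsilon_0^2\big).$$

Its logarithmic derivative tends to $-1/(2\varepsilon_0^2)$ uniformly on $\mathcal Y$, which gives (A2). The expected fitness

$$m(\mathbf y)=-\frac{\varepsilon_0^2+\sum_{i<N}y_i^2}{y_N^2+b_0}-y_N^2$$

has compact superlevel sets. If $\varepsilon_0\le b_0$, the origin is the only stationary point, and every starting point lies in a basin. If $\varepsilon_0>b_0$, the stationary points are the origin and the two maximizers $(0,\dots,0,\pm\sqrt{\varepsilon_0-b_0})$. Since $m\le m(\mathbf0)$ on the hyperplane $y_N=0$, every starting point with $m>m(\mathbf0)$ lies in a basin of a maximizer. From these points, the calibrated ES of Theorem 4 is free of the steady state error found in [1].

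### E. Discussion of the Assumptions

Condition (A1) cannot simply be dropped. For $y\in[0,1]$ and $0<\theta<1/2$, let $\tilde f(y)$ be $\theta y$ plus a Bernoulli variable with mean $3/4-y^2/2$. The order of single evaluations and pair means does not depend on $\theta$, but the maximizer is $\hat y=\theta$.

The corollary also needs some tail condition. The Cauchy distribution satisfies $G=F$. So does Lévy's classical semistable distribution with characteristic function $\exp[-\sum_{k\in\mathbb Z}2^{-k}(1-\cos2^ks)]$, which is not a Cauchy distribution.

## IV. Conclusion

For admissible noise, the three questions from [1] can now be answered. Every comparison-based algorithm with a fixed resampling size shares the defect of the ES in the worst case. Rankings at that size cannot always reveal the defect. Rankings that mix the sizes one and two remove it, and by Lemma 1 they also provide a run-time indicator, since $\boldsymbol\Delta$ estimates a positive multiple of $\nabla m$.

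These results concern the information available to comparison-based selection. An algorithm that uses the fitness values directly needs no calibration. No simulations are reported here, and the following questions remain open.

1. For unbounded noise, including $f_2$, no rate is proved, and the schedule in Theorem 4 depends on the problem. A data-driven control of $\tau$ and $\lambda$ is needed.
2. It is not settled whether a bounded set of sample sizes suffices for heavy tails with a finite mean.
3. The monotonicity of (5) relies on one sample size dividing the other. A case such as $K=\{2,3\}$ requires a different argument.
4. Only fitness evaluations have been counted. The number of iterations of (5) needed for a given accuracy has not been bounded.

## Appendix A
## No Single Sample Size Suffices (Theorem 1)

*Proof:* The inverse Gaussian distribution $\mathrm{IG}(m,\nu)$ has mean $m$ and density $\sqrt{\nu/(2\pi x^3)}\exp[-\nu(x-m)^2/(2m^2x)]$ on $x>0$. For $X\sim\mathrm{IG}(m,\nu)$ and $s\ge0$, it is classical [13] that

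$$\mathrm Ee^{-sX}=\exp\Big[\frac\nu m\Big(1-\sqrt{1+2m^2s/\nu}\Big)\Big],\tag{10}$$

$$\mathrm Ee^{-s/X}=(1+2s/\nu)^{-1/2}\exp\Big[\frac\nu m\Big(1-\sqrt{1+2s/\nu}\Big)\Big].\tag{11}$$

For $1/(2\kappa)\le\theta\le1/2$, set $m(\mathbf y)=1/(1+\theta\|\mathbf y\|^2)$ and $\nu(\mathbf y)=1/(4-y_1)$. The two problems are

$$\tilde f(\mathbf y)\sim\mathrm{IG}(m,\nu),\qquad\tilde f^*(\mathbf y)=-(Z_1+Z_2).$$

Here $Z_1\sim\mathrm{IG}(1/m,\nu/m^2)$, and $Z_2$ is an independent gamma variable with shape $k=1/(2\kappa)$ and rate $\nu/2$.

Both problems satisfy (A1) and (A3). The hazard rate of $\tilde f$ tends uniformly to $\nu/(2m^2)$. The density of $Z_1+Z_2$ is proportional to

$$e^{-\nu x/2}\int_0^xs^{-3/2}e^{-\nu/(2m^2s)}(x-s)^{k-1}\,ds.$$

The part of the integral with $s>x/2$ is $O(x^{k-3/2})$. By dominated convergence, the other part is asymptotic to a positive multiple of $x^{k-1}$, uniformly in $\mathbf y$. The hazard rate thus tends uniformly to $\nu/2$, and (A2) holds for both problems.

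By (10), $\langle f\rangle_\kappa\sim\mathrm{IG}(m,\kappa\nu)$. Also by (10), the Laplace transform of $-\langle f^*\rangle_\kappa$ is the right side of (11) with $\nu$ replaced by $\kappa\nu$. Hence

$$\langle f^*\rangle_\kappa(\mathbf y)\ \overset d=\ -1/\langle f\rangle_\kappa(\mathbf y)\qquad\text{for every }\mathbf y.$$

The map $x\mapsto-1/x$ is increasing on $x>0$. Runs of a $\{\kappa\}$-strategy on the two problems can therefore be coupled so that all comparisons, queries, and outputs agree.

The maximizer of $m$ is $\mathbf0$. The second expected fitness is

$$m^*(\mathbf y)=-1-\theta\|\mathbf y\|^2-(4-y_1)/\kappa,$$

with maximizer $\hat{\mathbf y}^*=(1/(2\theta\kappa),0,\dots,0)$. For $\theta=1/2$, the maximizers are at distance $1/\kappa$, and part 1 follows from the triangle inequality.

The two losses at any $\mathbf Y\in\mathcal Y$ add up to at least

$$\frac\theta6\|\mathbf Y\|^2+\theta\|\mathbf Y-\hat{\mathbf y}^*\|^2\ge\frac\theta{12}\|\hat{\mathbf y}^*\|^2.$$

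For $\theta=1/(2\kappa)$, the right side is $1/(24\kappa)$. This proves part 2.

For part 3, $m$ and $\nu$ range over fixed compact subsets of $(0,\infty)$, and $k\le1/2$. The variances are thus bounded below and the third moments are bounded above, independently of $\kappa$.

The upper bound rests on the known closeness of the median and the mean of a sum [14]. Let $s^2=\operatorname{Var}\tilde f$, and write the distance from the median of $\langle f\rangle_\kappa$ to $m$ as $ts/\sqrt\kappa$. A median lies within one standard deviation of the mean, so $t\le1$. The Berry–Esseen inequality, whose constant is below $1/2$ [15], gives

$$t/3\le\Phi(t)-1/2\le A/(2s\sqrt\kappa).$$

The median is therefore within $3A/(2\kappa)$ of $m$. Sample medians can be compared by ranks. On a finite grid, choose the design with the largest sample median of $\kappa$-averages. Letting the grid become fine and the number of samples per point grow sufficiently fast proves part 3. ∎

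## Appendix B
## Recovery of the Fitness Scale (Theorem 2)

The first step shows that a distant tail can be replaced by a single atom without making small pair sums more likely.

*Lemma 2 (Lumping a Tail):* Let $Y$ belong to a family satisfying (A1) and (A2) with upper endpoint $\infty$, and let $0<\varepsilon<1$. Put $L=(1+\varepsilon)M$. Define $Y^\circ=Y$ if $Y\le M$, and $Y^\circ=L$ otherwise. For all sufficiently large $M$, uniformly over the family, independent copies satisfy

$$\Pr[Y_1^\circ+Y_2^\circ\le2t]\le\Pr[Y_1+Y_2\le2t]\qquad\text{for all }t\le M.$$

*Proof:* Let $F$ be the cdf of $Y$, $\bar F=1-F$, and $\Lambda=-\ln\bar F$. Constants may depend on $\varepsilon$. Put $s=2t-L\le M$.

The two events can differ only if exactly one variable exceeds $M$. By symmetry, let it be $Y_1$. We must then compare $\{Y_1>M,\,Y_2\le s\}$ with $\{Y_1>M,\,Y_1+Y_2\le L+s\}$. After removing their intersection, it suffices to prove

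$$\mathrm E\big[\bar F(L+s-Y)\mathbf 1_{Y\le s}\big]\le\Pr\big[M<Y\le M+\tfrac{\varepsilon M}2\big]\Pr\big[s<Y\le s+\tfrac{\varepsilon M}2\big].\tag{12}$$

For large $M$, the first factor on the right is at least $\bar F(M)/2$, and the second is at least $c\min(F(s),\bar F(s))$. To see the latter, enlarge $x_0>0$ so that any finite lower endpoint lies in $(-x_0,x_0)$. For $s\ge x_0$ and for $s\le-x_0-1$, the bound is trivial or follows from the lower bound on the hazard rates. For the remaining $s$, the interval contains $(x_0,x_0+1]$.

The left side of (12) is always at most $\bar F(L)F(s)$. Choose $x_1>x_0$ such that (3) holds beyond $x_1$ with $\varepsilon/4$. If $s>x_1$ and $Y\le s$, put $Y'=\max(Y,x_1)$. Integrating (3) gives

$$\Lambda(L+s-Y)\ge\Lambda(L)+(1-\varepsilon/4)\big(\Lambda(s)-\Lambda(Y')\big).$$

Since $\Lambda(Y)$ is a standard exponential variable, $\mathrm Ee^{(1-\varepsilon/4)\Lambda(Y')}\le C$. Thus the left side of (12) is at most $C\bar F(L)\bar F(s)e^{\varepsilon\Lambda(M)/4}$. This bound also holds for $s\le x_1$, where $\bar F(s)\ge c$.

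Finally, (3) gives $\Lambda(L)-\Lambda(M)\ge\frac34\varepsilon(\Lambda(M)-\Lambda(x_1))$. Altogether, the left side of (12) is at most

$$C\,e^{-\varepsilon\Lambda(M)/2}\,\bar F(M)\min(F(s),\bar F(s)).$$

This proves (12) for large $M$. ∎

Next consider the infinite population version of (5). Let $X_1,X_2$ be independent with cdf $F$. A *$\tau$-scale* is a nondecreasing function $u:\mathbb R\to[\alpha,\beta]$ that equals $\Pi$ outside $[\alpha,\beta]$ and satisfies, for $\alpha<x<\beta$,

$$\Pr[u(X_1)+u(X_2)<2u(x)]\le G(x)\le\Pr[u(X_1)+u(X_2)\le2u(x)].\tag{13}$$

By continuity of $G$, the left inequality extends to $\alpha\le x<\beta$ with $u(x+)$ in place of $u(x)$. The right one extends to $\alpha<x\le\beta$ with $u(x-)$. Changing $u$ at its jumps does not change the distribution of $u(X_i)$. The definition is invariant under the *reflection* $X\mapsto-X$, $u(x)\mapsto-u(-x)$.

*Lemma 3 (Scales Are Almost Affine):* Assume (A1) and (A2), and let $0<\delta<1$. For all sufficiently small $\tau$, uniformly in $\mathbf y$, every $\tau$-scale admits a number $u_0$ with

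$$|u(x)-u_0-\Pi(x)|\le\delta\,(1+|\Pi(x)|)\qquad\text{for all }x.\tag{14}$$

*Proof: Step 1 (a convex barrier).* Let $0<\varepsilon\le1/4$ and $Q(x)=x+\varepsilon\sqrt{1+x^2}$. This function is strictly convex, with slopes between $1-\varepsilon$ and $1+\varepsilon$. Since its slope converges at $\pm\infty$, the variables $Q(X)$ again satisfy (A1) and (A2).

On the support of $F$, define $B=Q$ if $b<\infty$. If $b=\infty$, define $B(x)=Q(x)$ for $x\le\beta$ and $B(x)=(1+\varepsilon)Q(\beta)$ for $x>\beta$. For small $\tau$ and $\alpha<x\le\beta$,

$$\Pr[B(X_1)+B(X_2)\le2B(x)]\le\Pr[Q(X_1)+Q(X_2)\le2Q(x)]<G(x).\tag{15}$$

The first inequality is trivial if $b<\infty$ and follows from Lemma 2 otherwise. For the second, convexity shows that the event is contained in $\{X_1+X_2\le2x\}$. By strict convexity, the difference contains a nonempty open subset of $(a,b)^2$, which has positive probability.

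Put $d=\sup B-Q(\beta)$ and

$$\ell(x)=\alpha+(\beta-\alpha)\frac{B(x)-Q(\alpha)}{Q(\beta)-Q(\alpha)+d}.$$

On the support outside $[\alpha,\beta]$, we have $u\ge\ell$. Suppose that the lower semicontinuous function $u(x-)-\ell(x)$ has a negative minimum $-H$ on $[\alpha,\beta]$, attained at $x^*$. Then $x^*>\alpha$, and $u\ge\ell-H$ on the whole support. By (13),

$$G(x^*)\le\Pr[u(X_1)+u(X_2)\le2u(x^*-)]\le\Pr[B(X_1)+B(X_2)\le2B(x^*)].$$

This contradicts (15). Hence $u(x-)\ge\ell(x)$ on $[\alpha,\beta]$.

For small $\tau$, we have $d\le3\varepsilon(\beta-\alpha)$ and $d\le2\varepsilon(1+|\beta|)$. Indeed, $d\to0$ if $b<\infty$, while $d=\varepsilon Q(\beta)$ and $\beta\to\infty$ otherwise. The slope bounds for $Q$ now give, on $[\alpha,\beta]$,

$$\ell(x)-\alpha\ge(1-5\varepsilon)(x-\alpha),\qquad\beta-\ell(x)\le(1+3\varepsilon)(\beta-x)+3\varepsilon(1+|\beta|).$$

Let $\rho=\min(|\alpha|,|\beta|)$. Using the better of these two bounds, and then reflecting, we obtain

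$$|u(x\pm)-x|\le6\varepsilon\,(1+|x|+\rho)\qquad\text{on }[\alpha,\beta].\tag{16}$$

If either endpoint of the support is finite, $\rho$ stays bounded as $\tau\to0$. Since $\varepsilon$ is arbitrary, (14) follows with $u_0=0$.

*Step 2 (two unbounded tails).* Here $\rho\to\infty$, so (16) must be improved near the origin. Let $0<\varepsilon\le\delta$, to be fixed below, and put $J(x)=x+\varepsilon|x|$. Take $\tau$ so small that $\rho\ge\max(1,2x_0)$, $\alpha<0<\beta$, and (16) holds with $\varepsilon/20$ in place of $6\varepsilon$. We claim that

$$u(x+)\le u(0-)+J(x)+\delta\qquad\text{on }[\alpha,\beta].\tag{17}$$

We may take $u$ right continuous. Then $u-J$ attains its maximum $H$ on $[\alpha,\beta]$ at some $x^*$. Suppose that $H>u(0-)+\delta$. Estimate (16) at $x^*$ and at $0$ gives $19|x^*|\le2(1+\rho)$, so $|x^*|\le\rho/4$. With $t=2x^*$ and $h=u-H$,

$$h\le J\text{ on }[-\rho,\infty),\qquad h<-\delta\text{ on }(-\infty,0),\qquad2h(x^*)=J(t).\tag{18}$$

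The left inequality in (13) at $x^*$ says that $\Pr[E_+]\le\Pr[E_-]$, where

$$E_+=\{h(X_1)+h(X_2)<J(t),\ X_1+X_2\ge t\},$$
$$E_-=\{h(X_1)+h(X_2)\ge J(t),\ X_1+X_2<t\}.$$

We compare both probabilities with the positive number $Z$, defined as $1-F(t+\delta/2)$ if $t\ge0$ and as $F(t)$ if $t<0$.

By (18), $E_+$ contains the event $\{t+\delta/4<X_1<t+\delta/2,\ -\delta/4<X_2<0\}$. Use the lower bound on the hazard rates for large $|t|$, and compactness for bounded $t$. This gives

$$\Pr[E_+]\ge c_\delta Z,\tag{19}$$

where $c_\delta>0$ is independent of $t,\mathbf y,\varepsilon,\tau$.

Now take a point of $E_-$ with $x_1\ge x_2$. We must have $x_2<0$, since otherwise $h(x_1)+h(x_2)\le J(x_1+x_2)<J(t)$. If $t\ge0$, it follows that $h(x_1)>J(t)+\delta$, and so $x_1>t+\delta/2$. There are two cases.

1. Suppose that $x_2<-\rho$. These points have probability at most $ZF(-\rho)$ if $t\ge0$. If $t<0$, they have probability at most $F(-\rho)\le ZF(-\rho)/F(-\rho/2)$. Both bounds are at most $Ze^{-c_0\rho/2}$.

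2. Suppose that $x_2\ge-\rho$. Then $J(x_1)+J(x_2)\ge J(t)>J(x_1+x_2)$, which forces $x_1>0$. Put $\theta=(1-\varepsilon)/(1+\varepsilon)$. If $t\ge0$, these inequalities give $x_1-t<|x_2|\le(x_1-t)/\theta$. If $t<0$, they give $x_2<t$ and $\theta(t-x_2)\le x_1<t-x_2$. Condition on $x_1$ in the first situation and on $x_2$ in the second. The probability is at most $Z\chi(\varepsilon)$, where
$$\chi(\varepsilon)=\sup_{\mathbf y,\ s>0}\Pr[s\le|X_1|\le s/\theta].$$

Equicontinuity and the uniform tail bounds give $\chi(\varepsilon)\to0$ as $\varepsilon\to0$. By symmetry in $x_1,x_2$,

$$\Pr[E_-]\le2Z\big(\chi(\varepsilon)+e^{-c_0\rho/2}\big).$$

Choosing first $\varepsilon$ and then $\tau$ small makes this less than the bound in (19). This contradiction proves (17).

Inequality (17) and its reflection give (14) on $[\alpha,\beta]$ with $u_0=u(0)$. Outside this interval, the left side of (14) is $|u(0)|\le\delta(1+\rho)$ by (16), and $\rho\le|\Pi(x)|$. ∎

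*Proof of Theorem 2:* Let $\hat X_1,\hat X_2$ be independent uniform draws from the single evaluations of the calibration sample. Given the sample, (5) implies

$$\Pr[V(\hat X_1)+V(\hat X_2)<2V(x)]\le\frac{R(x)}\lambda\le\Pr[V(\hat X_1)+V(\hat X_2)\le2V(x)]\tag{20}$$

whenever $\tau<R(x)/\lambda<1-\tau$.

Fix $\delta$, and fix $\tau$ as in Lemma 3. We claim that there is an $\eta>0$ with the following property. If both empirical cdfs are uniformly within $\eta$ of $F_{\mathbf y}$ and $G_{\mathbf y}$, then $\alpha+(\beta-\alpha)V$ satisfies (14) with $2\delta$ in place of $\delta$.

Otherwise, take counterexamples $u_n$ with $\eta_n\to0$. By compactness and Helly's selection theorem, we may assume that $\mathbf y_n\to\mathbf y$ and that $u_n\to u$ pointwise. The empirical cdfs converge uniformly to $F_{\mathbf y}$ and $G_{\mathbf y}$, and the projections $\Pi_n$ converge uniformly to $\Pi$. The boundary conditions in (5) give $u=\Pi$ outside $[\alpha,\beta]$.

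Under the quantile coupling, the empirical draws converge almost surely to $X_1,X_2$, which are almost surely continuity points of $u$. Monotonicity then gives $u_n(\hat X_i)\to u(X_i)$. By the portmanteau theorem, (20) passes to the limit as (13). Thus $u$ is a $\tau$-scale and satisfies (14).

Each $u_n$ is monotone and, for large $n$, constant on either side of $[\alpha-1,\beta+1]$. Convergence on a fine finite grid of this interval therefore gives the claimed bound for $u_n$. This contradiction proves the claim.

The numbers $v_{\lceil\lambda/4\rceil}$ and $v_{\lceil3\lambda/4\rceil}$ are the values of $V$ at the empirical quartiles of the pair means. After decreasing $\eta$, these quartiles are within $\delta$ of $q_1$ and $q_3$. Substitution into (6) gives (7) with $\varepsilon=C\delta$ for small $\delta$.

Finally, by the Dvoretzky–Kiefer–Wolfowitz inequality [16], an empirical cdf of $\lambda$ samples deviates from the true cdf by more than $\eta$ with probability at most $2e^{-2\lambda\eta^2}$. ∎

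## Appendix C
## Calibration Error for Bounded Noise (Theorem 3)

*Proof:* By an affine change of scale, let the support be $[0,1]$, with density between $p_0$ and $p_1$. Put $h=\sqrt\tau$ and $d(s)=\min(s,1-s)$. Convolution gives

$$4p_0^2\,d(s)\le G'(s)\le4p_1^2\,d(s).\tag{21}$$

*Step 1 (sampling errors).* Call $x\in[0,1]$ *active* if $\tau<R(x)/\lambda<1-\tau$. With probability at least $1-\lambda^{-2}$, the following statements hold with $\eta=C\sqrt{\ln\lambda/\lambda}=o(h)$.

1. The empirical draws can be coupled with $X_1,X_2$ so that $|\hat X_i-X_i|\le\eta$.
2. For active $x$, the point $s=G^{-1}(R(x)/\lambda)$ satisfies $|x-s|\le\eta$ and $d(s)\ge c_1h$, with a constant $c_1\le1$.
3. For inactive $x$, either $x\le Ch$ and $V(x)=0$, or $x\ge1-Ch$ and $V(x)=1$.

The first statement follows from [16] and the lower density bound. For the others, let $S_{k:\lambda}$ be the $k$th smallest pair mean, and put $t_k=d(k/\lambda)$. Bernstein's inequality for binomial counts and a union bound give

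$$|G(S_{k:\lambda})-k/\lambda|\le C\sqrt{t_k\ln\lambda/\lambda}=o(t_k)$$

for all $k$ with $t_k\ge\tau/2$. By (21), $d(G^{-1}(t))$ is of order $\sqrt{d(t)}$, and $(G^{-1})'(t)\le C/\sqrt{d(t)}$. Hence $|S_{k:\lambda}-G^{-1}(k/\lambda)|\le C\sqrt{\ln\lambda/\lambda}$. Consecutive points $G^{-1}(k/\lambda)$ in this range are at most $C/(\lambda h)$ apart. Statements 2 and 3 follow.

*Step 2 (a concave barrier).* Put $\varepsilon_1=c_1h/2$ and

$$\psi(x)=\ln(x+h)+\ln(1-x+h),\qquad B(x)=x+\varepsilon_1\psi(x).$$

Then $B$ is concave on $[0,1]$, and $1/2\le B'\le3/2$. We claim that, for a constant multiple $\zeta>0$ of $h$,

$$\Pr\Big[\frac{B(X_1)+B(X_2)}2\le B(s)-\zeta\Big]>G(s)\qquad\text{whenever }d(s)\ge c_1h.\tag{22}$$

Write $d=d(s)$, $X_1=S+D$, and $X_2=S-D$. If $|S-s|\le d/2$ and $d/4\le D\le d/2$, both arguments lie in $[0,1]$, and

$$\psi(S)-\frac{\psi(X_1)+\psi(X_2)}2\ge\frac{D^2}{2(d(S)+h)^2}\ge\frac1{32(3/2+1/c_1)^2}=:c_2.$$

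Take $\zeta=c_2\varepsilon_1p_0^2/(128p_1^2)$. The event in (22) contains the two disjoint events

$$\{S\le s-2\zeta\}\qquad\text{and}\qquad\{s<S\le s+c_2\varepsilon_1/2,\ d/4\le D\le d/2\}.$$

By (21), the first has probability at least $G(s)-16p_1^2\zeta d=G(s)-c_2\varepsilon_1p_0^2d/8$. The second has probability at least $c_2\varepsilon_1p_0^2d/4$. This proves (22).

*Step 3 (comparison).* The upper semicontinuous function $V-B$ attains its maximum $H$ on $[0,1]$ at some $x^*$. Suppose that $x^*$ is active, and put $s=G^{-1}(R(x^*)/\lambda)$. By Step 1 and (22), with probability greater than $R(x^*)/\lambda$,

$$\frac{V(\hat X_1)+V(\hat X_2)}2\le H+B(s)-\zeta+\tfrac32\eta\le V(x^*)-\zeta+3\eta<V(x^*).$$

This contradicts (20). Hence $x^*$ is inactive, and $V(x^*)-x^*\le Ch$. For every $x\in[0,1]$, it follows that

$$V(x)-x\le Ch+\varepsilon_1(\max\psi-\min\psi)\le Ch\ln\lambda.$$

The left limits of the step functions $V$ and $R$ also satisfy (20) and the statements of Step 1. The reflected argument therefore gives the matching lower bound.

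Finally, $V$ equals $0$ to the left of $[0,1]$ and $1$ to its right, while $\alpha$ and $1-\beta$ are $O(h)$. Thus $|V-\Pi|\le Ch\ln\lambda$ on $\mathbb R$. The empirical quartiles are within $\eta$ of $q_1$ and $q_3$, so (6) gives (7) with $\varepsilon=C(\ln\lambda)^2/\sqrt\lambda$. ∎
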